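# Semix: Exchanging All Inputs in $n^{3/2+\varepsilon}$ Rounds over Adversarially Changing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training with quantized messages is slow when the communication graph keeps changing. On $n$ workers, the known bounds for exact averaging, and for delivering every worker's word to all others, are $n^2$ rounds up to polylogarithmic factors. We present Semix, a randomized algorithm that delivers all $n$ words to all workers in $O(n^{3/2+\varepsilon})$ rounds with polylogarithmic messages, for every fixed $\varepsilon>0$. The graph may be any connected graph in each round, chosen by an adversary who sees the state of every worker. Previously, $n^{3/2}$ was reached only with a central controller and a graph sequence fixed in advance. Our main tool is a mixing procedure that lets workers produce new, nearly independent coded messages before they can decode. As an application, decentralized SGD converges at rate $O(\sigma/\sqrt{nK}+n^{3/2+\varepsilon}/K)$ in $K$ rounds, with no assumption on spectral gap, mixing time or data similarity.

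## 1 Introduction

Lu and De Sa [1] showed that decentralized SGD can exchange very few bits per parameter and keep its asymptotic rate. Their guarantee for changing graphs depends on a mixing time, which is of order $n^2$ on a path. On a fixed graph this cost is avoidable, by momentum [4] or by pipelining along a spanning tree. Neither device survives a graph that changes in every round.

The quadratic cost appears in two literatures. Quantized averaging on arbitrary connected graph sequences takes $O(n^2\log(1/\delta))$ rounds for accuracy $\delta$ [2]. The stronger task of *gossip*, in which every worker must learn every input, takes $O(n^2)$ rounds by flooding [5]. Network coding saves only polylogarithmic factors when messages are short [6]. Yet a single word reaches everybody in $n$ rounds.

This leads to our question: *with short messages, how far below $n^2$ can workers go when the network works against them?* Our contributions are as follows.

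- We show that workers can shuffle their data so that it is spread over $X$ places, in about $X^2+n$ rounds, against a fully informed adversary. (Theorem 1)
- We use this to teach a long message to new workers at a rate of one worker per $n^{1/2+\varepsilon}$ rounds. (Theorem 2)
- We solve gossip in $O(n^{3/2+\varepsilon})$ rounds. Every function of the inputs, including the exact average and the median, is then known to all. (Theorem 3)
- We derive the corresponding rate for quantized decentralized SGD. (Section 5)

**Intuition behind Semix.** Encode a message of $r$ words into *symbols*, any $r$ of which determine it. Call a worker *informed* if it knows the message. In a round of *random forwarding*, an informed worker sends a never-used symbol along each edge, and any other worker sends an independent uniformly random symbol that it knows. Progress is fast if the uninformed workers hold many different symbols.

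**Lemma 1.** *If some worker is informed and the uninformed workers hold $A\ge 8r$ distinct symbols in total, then with probability at least $1/2$ a round of random forwarding makes at least $A/(2r)$ deliveries of a symbol that is new to an uninformed receiver.*

The adversary keeps $A$ small. Only one edge need leave the informed set, so only one new symbol appears per round. Load balancing can spread $n$ such symbols over $\sqrt n$ workers in about $n$ rounds, but for $r=n$ Lemma 1 then promises only constant progress per round.

Semix makes these workers multiply what they have. They shuffle copies of their symbols and tie random copies of different origins into bundles. The bundles are more numerous than the symbols, yet any moderate number of them contains proportionally many distinct symbols. After $O(1/\varepsilon)$ repetitions, the workers have gained about $n^{3/2}$ symbols in about $n$ rounds.

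## 2 Related Work

**Table 1.** Round complexity with polylogarithmic messages.

| Method | Task | Graph sequence | Control | Rounds |
|---|---|---|---|---|
| Load balancing [2] | average | arbitrary | distributed | $O(n^2\log(1/\delta))$ |
| Flooding [5] | gossip | adaptive | distributed | $O(n^2)$ |
| Network coding [6] | gossip | adaptive | distributed | $n^2/\mathrm{polylog}\,n$ |
| Rand-Diff [8] | gossip | fixed in advance, restricted | distributed | $\tilde O(n^{5/3})$ |
| Scheduling [8] | gossip | fixed in advance | central | $\tilde O(n^{3/2})$ |
| **Semix** | gossip | adaptive | distributed | $O(n^{3/2+\varepsilon})$ |

**Averaging on Changing Graphs.** Olshevsky and Tsitsiklis [3] prove a quadratic lower bound for smooth updates of a single stored number. Acceleration is possible when the graph changes slowly [10]. Randomized sketches give approximate averages at a cost polynomial in the accuracy [11].

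**Gossip in Dynamic Networks.** Kuhn, Lynch and Oshman [5] introduced the adversarial model. Haeupler and Karger [6] reach linear time with messages of about $\sqrt n$ words, and gain a factor of about $T^2$ if each graph lasts for $T$ exchanges. Dutta et al. [7] prove a nearly quadratic lower bound for uncoded broadcasts against an adversary who sees the current messages. They also obtain near-linear time from a well-mixed start. Augustine et al. [8] study uncoded algorithms and ask for a subquadratic distributed one, even for sequences fixed in advance. Ahmadi et al. [9] study the number of messages.

**Ideas We Borrow.** Random forwarding, and gathering words before coding them, come from [6]. Our balancing rule adapts the offer-and-accept rule of [2] and the load balancing of [12]. Choosing sources and sinks by random projections is the cut-matching game of [13], and an entropy potential for that game appears in [14]. Our bundles are analyzed like random expanders.

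**How Semix improves on prior works.** To our knowledge, no published distributed algorithm with polylogarithmic messages solves gossip in $O(n^{2-c})$ rounds for a constant $c>0$ on arbitrary connected sequences. Semix comes within $n^\varepsilon$ of the centralized bound of [8], without a controller and against an adaptive adversary. Unlike the algorithms of [8], it uses coding. Unlike those of [5, 6], it needs a handshake between neighbors.

## 3 Setting and Notation

**Network.** The $n$ workers know $n$ and have distinct $O(\log n)$-bit identifiers. Each has an input of one *word*, meaning $O(\log n)$ bits. In each round, the adversary picks a connected undirected graph, knowing all states and all past coin flips. Neighbors then make three message exchanges, as in the algorithm of [2]. A worker may send different messages on different edges. All coins are private.

**Conventions.** Fix $\varepsilon\in(0,1/10)$ and let $n$ be large. Let $L$ and $S$ be the least powers of two with $L\ge\sqrt n$ and $S\ge n^{\varepsilon/3}$. Put $\eta=1/\log n$.

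The letter $Z$, and the factor hidden by $\tilde O$, denote polylogarithmic quantities that may depend on $\varepsilon$ and change from line to line. "Whp" means with probability $1-n^{-c}$ for any chosen constant $c$. Every routine is cut off when its round budget ends.

**Floods, coins and polls.** If all workers relay the smallest value they have heard, the global minimum reaches everybody in $n$ rounds. We call this a *flood*. It gives two further primitives, each costing $\tilde O(n)$ rounds.

- A *common coin* is a fresh polylogarithmic random string, flooded by the worker with least identifier.
- A *poll* estimates, within $\eta$ whp, the fraction of stored items that have a locally checkable property. It floods the minimum of random priorities to sample an item, and does so $O(\eta^{-2}\log n)$ times.

**Symbols.** A *block* of $r$ words is a polynomial of degree less than $r$ over a field of polynomial size. A symbol is a point together with the value there. An informed worker makes a *fresh* symbol by choosing a point from its identifier and a counter, so no point is used twice.

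**Balancing.** In a *lane*, every worker has a buffer of $H$ red or blue parcels, where $32$ divides $H$. Its *height* is the number of red ones. An edge is *steep* if the heights of its ends differ by at least $H/16$. A round consists of three exchanges.

1. Workers announce their heights.
2. A worker with steep edges to lower neighbors offers a red parcel to each of the $H/32$ lowest of them, or to all if there are fewer. Any other worker offers one to its lowest neighbor, if that neighbor is at least $2$ lower.
3. A worker with steep offers accepts the $H/32$ highest of them, or all if there are fewer. Any other worker accepts its highest offer. Each accepted offer is answered with a blue parcel. We call this swap a *move*.

After the round, a *source* replaces each of its blue parcels by a new red one. A *sink* replaces each of its red parcels by a new blue one. Several lanes can run at once.

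## 4 Semix

**Mixing.** Suppose each worker holds a *pile* of exactly $Q$ items, where $Q\le n^{O(1)}$ is a power of two. In total $sQ$ items are *pieces* and the rest are filler. Each piece is labelled with an *origin*, and each origin has at most $Q$ pieces.

A worker is *crowded* if it holds more than $Q/8$ pieces. A piece is *light* if its worker holds at most $Q/X$ pieces of that origin. A piece is *stuck* if it is not light and its worker is crowded.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $X\ge1$ and $\min(Q,s)\ge X\log^{C_0}n$, the workers can permute the items in $\tilde O(QX+n)$ rounds so that whp at most $3\eta sQ$ pieces are stuck. Every pile keeps size $Q$, and each message carries polylogarithmically many items.*

**One epoch.** Algorithm 1 uses mixing to multiply symbols. It maintains *objects*, which are small sets of symbols held by uninformed workers. Each worker holds at most $w$ objects. The informed set is updated only when the epoch ends. Let $g$ be a large constant times $\log n$.

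---

**Algorithm 1: one epoch**

1. **Seed.** Balance one lane with $H=SL$ for $H^2$ rounds. Informed workers are sources whose red parcels are fresh symbols. All other workers start at height $0$ and replace nothing. Each symbol they end up holding becomes an object. Set $w=SL$ and $x=L$.

2. While $x>S$, repeat the following.

   (a) Call a worker *large* if it has more than $w/4$ objects. Poll the fraction of objects on large workers. If the estimate is below $2\eta$, drop those objects, halve $w$, and restart the loop.

   (b) Put $Q=S\max(w,x)$ and $X=64x/\eta$. Each large worker turns each of its objects $a$ into pieces $(a,1),\dots,(a,Q/w)$, with itself as origin. A piece contains $a$ and $g$ *companions*, drawn independently and uniformly from that worker's objects. Informed workers fill their piles with fresh symbols, and the others with blanks. Apply Theorem 1.

   (c) **Refill.** Poll the fraction of pieces on informed workers. If the estimate is at least $2\eta$, the new objects are the fresh symbols now in the piles of uninformed workers.

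   (d) **Bundle.** Otherwise, poll the fraction of pieces that are light and lie on crowded uninformed workers. If the estimate is at least $2\eta$, each uninformed worker with at least $\eta Q/16$ light pieces makes $Q$ new objects. Each is the union of $g$ independent uniform draws from its light pieces.

   After (c) or (d) succeeds, drop all old objects and set $(w,x)\leftarrow(Q,\,xw/Q)$.

   (e) **Dilute.** If neither succeeds, use a common coin to draw $O(\log n)$-wise independent uniform indices $i(a)\in[Q/w]$. Each object $a$ of a large worker passes to the holder of piece $(a,i(a))$ if that holder is uninformed and not crowded, and is dropped otherwise. Other objects stay where they are. Halve $w$.

---

**Lemma 2.** *Suppose some worker is informed and at least $SL$ are not. An epoch takes $\tilde O(S^2n)$ rounds with messages of $\log^{O(1/\varepsilon)}n$ bits. Let $y_v$ count the symbols created in the epoch that an initially uninformed worker $v$ learns. Whp, every set $U$ of workers satisfies one of the following:*

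*(A) $\sum_{v\in U}\min(y_v,L^2)\ge L^3/Z$, summing over initially uninformed $v$;*

*(B) uninformed workers outside $U$ know at least $L^2/Z$ distinct symbols created in the epoch.*

**Spreading a block.** Outcome (A) is direct progress. Outcome (B) leaves symbols for Lemma 1 to use. Running epochs and then random forwarding therefore gives the following.

**Theorem 2.** *Let $t\le n$, and let a block of $r=\tilde O(t)$ words be known to some worker. After $\tilde O(S^2(t\sqrt n+n))$ rounds, whp at least $t$ workers know it.*

**Gossip.** The time in Theorem 2 is proportional to the number of workers taught. So we can spread each of $M$ blocks to about $n/M$ workers in turn, and hand the blocks to fewer holders. Repeating this gives our main result.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is an algorithm with messages of $\log^{O(1/\varepsilon)}n$ bits such that, against every adversary, whp all workers know all $n$ inputs after $O(n^{3/2+\varepsilon})$ rounds.*

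**Always correct.** A worker can tell when it has all $n$ inputs. Repeating the algorithm until a flood confirms success removes the error probability and keeps the bound in expectation.

**Longer inputs.** The algorithm never inspects the value of a symbol. If the inputs are vectors, we code each coordinate with the same points. The number of rounds is unchanged, and the message length grows in proportion to the input length.

## 5 Semix in Decentralized SGD

Let $f=\frac1n\sum_i f_i$ on $\mathbb R^d$ have an $\ell$-Lipschitz gradient, with $f(0)-\inf f\le\Delta$. In each round, worker $i$ may draw one independent unbiased gradient of $f_i$, with variance at most $\sigma^2$ and entries bounded by $G_\infty$.

Put $\tau=\lceil n^{3/2+\varepsilon}\rceil$. In each step, every worker averages $\tau$ gradients at the common iterate $z_j$ and rounds the result stochastically to a grid of spacing $2\sigma/\sqrt{d\tau}$. The workers gossip these vectors and all take the same step along their mean.

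**Corollary 1.** *With a suitable constant step size, $T$ steps take $O(K)$ rounds in expectation, where $K=T\tau$, and*

$$\frac1T\sum_{j<T}\mathbb E\|\nabla f(z_j)\|^2\le 4\sigma\sqrt{\frac{\ell\Delta}{nK}}+\frac{2\ell\Delta\,\tau}{K}.$$

*Messages use $\log(2+G_\infty\sqrt{d\tau}/\sigma)\cdot\log^{O(1/\varepsilon)}n$ bits per parameter.*

The first term is the centralized statistical rate. The second replaces the $n^2/K$ obtained from the averaging bounds in Table 1. The gain is largest for short vectors: when $d\gg\sqrt n$, messages are long enough for the network coding of [6] to be faster.

## 6 Conclusions

Semix solves gossip in $O(n^{3/2+\varepsilon})$ rounds with short messages against an adversary who sees every worker's state. We do not show that the exponent is optimal: the lower bound we know in this model is the trivial $\Omega(n)$. Semix also needs randomness, polynomial local memory and a handshake on each edge. It does not cover the model of [5] in which workers broadcast without knowing their neighbors.

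---

# Supplementary Material

## A Overview

Section B analyzes forwarding and balancing. Section C proves Theorem 1, and Section D proves Lemma 2. Section E proves Theorems 2 and 3, and Section F proves Corollary 1. We use polynomially many whp events in total, so they all hold together whp.

## B Forwarding and Balancing

**Proof of Lemma 1.** Consider the components of the subgraph induced by the uninformed workers. Each has an informed neighbor; mark one fresh symbol sent into it.

Fewer than $r$ symbols are known to all members of a component. Any other symbol held in the component is known at one end of an internal edge and not at the other. It crosses that edge with probability at least $1/r$. Mark one such crossing for each symbol that has one.

With $c$ components, the expected number of marked deliveries is at least $c+(A-cr)_+/r\ge A/r$. The marked deliveries are distinct, and their number is a sum of independent indicators, one per directed edge. Chebyshev's inequality finishes the proof. ∎

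The *energy* is the sum of squared heights over all workers and lanes. The *gap* of a move is the height difference at the start of its round.

**Lemma 3.** *In one round of balancing, the following hold in each lane.*

1. *The moves lower the energy by at least the sum of their gaps.*
2. *If an edge $uv$ has $h_u>\theta>h_v$, then some move $u'\to v'$ has $h_{u'}>\theta>h_{v'}$, where $v'$ is a neighbor of $u$.*
3. *If there are $m$ steep edges, there are at least $\min(m,H/32)$ steep moves.*

**Proof.** Let worker $v$ give $a_v$ red parcels and receive $b_v$. Its squared height changes by at most $2h_v(b_v-a_v)+a_v^2+b_v^2$. So a move $u\to v$ with gap $j$ contributes at most $-2j+a_u+b_v$. If the move is not steep, then $a_u=b_v=1$ and $j\ge2$. If it is steep, then $a_u+b_v\le H/16\le j$. This proves (1). The same bounds show that the required parcels are available.

For (2), $u$ makes an offer to a lowest neighbor $v'$, which accepts a highest offer. For (3), at each of the two selection steps, either nothing steep is discarded or some worker keeps $H/32$ steep edges. ∎

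A move with gap $j$ passes strictly across $j-1$ integer levels. Hence the energy drops by at least the number of levels that moves pass across.

**Lemma 4.** *Under the hypothesis of Lemma 2, step 1 of Algorithm 1 creates at least $H^2/32$ objects.*

**Proof.** Suppose it creates fewer. Then at all times fewer than $H/16$ uninformed workers have height at least $H/2$, so some uninformed worker is below $H/2$. At least $H/4$ integer levels strictly between $H/2$ and $H$ are unoccupied. By connectivity, each is crossed by an edge. Lemma 3 gives an energy drop of $H/4$ per round.

Each object accounts for one replacement by a source, which adds at most $2H$. Informed workers always return to height $H$, and the others start at $0$. So the total drop is at most $H^3/16$, which is less than $H^2\cdot H/4$. This is a contradiction. ∎

## C Mixing (Proof of Theorem 1)

The procedure runs in phases. Before each phase, it polls the fraction of stuck pieces and stops if the estimate is at most $2\eta$. It thus suffices to show that a phase starting with at least $\eta sQ$ stuck pieces lowers a bounded potential substantially.

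### C.1 Notation

Let $c_v(o)$ count the pieces of origin $o$ at worker $v$ when the phase starts. Put $c_0=Q/(3X)$ and

$$\phi_v(o)=\frac{\sqrt{c_v(o)+c_0}-\sqrt{c_0}}{\sqrt Q}.$$

Then $\phi_v(o)^2\le c_v(o)/Q$. If $c_v(o)>Q/X$, then also $\phi_v(o)^2\ge c_v(o)/(4Q)$.

Call a worker *bad* if it has at least $\eta Q/16$ stuck pieces. There are at most $8s$ crowded workers, so at least $\eta s/2$ workers are bad. Put $\gamma=\sqrt\eta/16$.

For a bad worker $u$, let $O_u$ be the set of origins of its stuck pieces. Then $|O_u|\le X$ and $\|\phi_u|_{O_u}\|\ge2\gamma$. Also $\sum_v\|\phi_v|_{O_u}\|^2\le X$. Therefore

$$\text{at most } X/\gamma^2 \text{ workers } v \text{ satisfy } \|\phi_u-\phi_v\|<\gamma. \tag{1}$$

### C.2 One phase

**Roles.** With a common coin, draw $O(\log n)$ independent sign vectors $\xi_i$, indexed by origins. Each has $O(\log n)$-wise independent entries. Let $z$ range over the vectors $\phi_u$ and $\phi_u-\phi_v$, which were fixed before the coin. The Khintchine moment bound and the Paley–Zygmund inequality give, whp and for some $\kappa=O(\sqrt{\log n})$,

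$$\tfrac12\|z\|\le\max_i|\langle\xi_i,z\rangle|\le\kappa\|z\|.$$

Create a lane for each $i$, each sign $\pm$, and each integer $1\le a\le\lceil16\kappa/\gamma\rceil$. In this lane, $v$ is a sink if $\pm\langle\xi_i,\phi_v\rangle\le a\gamma/16$. It is a source if $\pm\langle\xi_i,\phi_v\rangle\ge(a+1)\gamma/16$. Let $\Lambda$ be the number of lanes, and put $\beta=\gamma/(16\kappa)$. Three facts follow.

- **(R1)** If $\|\phi_u-\phi_v\|\ge\gamma$, then in some lane one of $u,v$ is a source and the other is a sink. Indeed, some projections differ by $\gamma/2$, and half of the interval between them lies on one side of zero.
- **(R2)** A source $u$ and a sink $v$ of the same lane satisfy $\|\phi_u-\phi_v\|\ge\beta$.
- **(R3)** All but at most $s/\beta^2$ workers are sinks in every lane. Any other worker has $\|\phi_v\|\ge\beta$, and so holds at least $\beta^2Q$ pieces.

**Parcels.** Put $\delta=\beta^2/48$, and let $b$ be the least power of two above $C\delta^{-2}\log^3n$, for a large constant $C$. Each worker shuffles its pile uniformly and cuts it into $P=Q/b$ parcels. Let $H$ be the largest power of two with

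$$\Lambda H\le\eta\beta^2P/128. \tag{2}$$

The quantities $\Lambda$, $b$, $1/\beta$ and $P/H$ are bounded by fixed powers of $\log n$. So for large $C_0$, the ratios $H/X$ and $s/X$ exceed any power of $\log n$ needed below.

**Transport.** Each worker fills its buffers with its own parcels. These are red in lanes where it is a source and blue elsewhere. All lanes are balanced for $\tilde O(QX+n)$ rounds.

In a replacement, a worker permanently stores the removed parcel and inserts an unused parcel of its own. Once it has made at least $P/4$ replacements, it *retires* and replaces nothing more, though it keeps balancing. At the end, each pile consists of the $P$ parcels at that worker. By (2), at most half of them came from elsewhere.

### C.3 Many parcels travel from sources to sinks

Let $R^+$ and $R^-$ count replacements by sources and by sinks, and put $R=R^++R^-$. We claim that

$$R\ge\eta sP/16. \tag{3}$$

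Suppose not. Then fewer than $\eta s/4$ workers ever retire. By (1), the bad workers that never retire include $m\ge\eta\gamma^2s/(4X)$ *centers* whose vectors $\phi$ are pairwise at least $\gamma$ apart.

Fix a round, and map each worker to its vector of heights in $[0,H]^\Lambda$, with the maximum norm. By (R1), the centers are at distance $H$ from each other. So the open balls of radius $H/2$ around them are disjoint.

By (R3), at most $2s/\beta^2$ workers have a nonzero vector, and the zero vector lies in at most one ball. Hence at most $1+16s/(\beta^2H)\le m/2$ balls contain more than $H/8$ workers. Call the other balls *small*.

Take a small ball that touches no edge steep in any lane. Follow a path from its center toward another center, stopping at the first worker at distance at least $H/4$. That worker is at distance less than $5H/16$, and in some lane its height differs from the center's by at least $H/4$.

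At least $H/8-1$ of the levels in between are occupied by no worker of the ball. Each of these is crossed by an edge of the path. By Lemma 3(2), each is passed by a move whose ends are within $7H/16$ of the center. So moves inside this ball lower the energy by at least $H/8-1$.

There are two cases.

- At least $m/4$ small balls touch no steep edge. Then the energy drops by $\Omega(mH)$.
- At least $m/4$ small balls touch a steep edge. Then some lane has at least $m/(8\Lambda)$ steep edges, and Lemma 3(3) applies.

In both cases the drop in this round is $\Omega(H\min(m,H)/\Lambda)$.

The initial energy is at most $\Lambda H^2s/\beta^2$, and replacements add at most $2HR^+$. Their sum is at most $HsP$. The number of rounds is therefore $O(\Lambda sP/\min(m,H))=\tilde O(QX+s)$. Since $s\le n$, a long enough phase gives a contradiction. This proves (3).

At the end, a buffer can contain a red or foreign parcel only if its worker has retired or is one of the exceptions in (R3). By (2) and (3), such buffers hold at most

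$$\Lambda H\left(\frac{s}{\beta^2}+\frac{4R}{P}\right)\le\frac R4$$

parcels. Counting red parcels gives $R^+-R^-\le R/4$, so $R^-\ge3R/8$. Let $M$ count the parcels that end away from their home worker. Then

$$\eta sP/64\le R^-\le M\le R+R/4\le4R^-. \tag{4}$$

### C.4 The potential drops

Define

$$F(c)=\sum_o\int_0^{c(o)}\ln(1+z/c_0)\,dz,\qquad \Phi=\sum_vF(c_v).$$

The function $F$ is convex, and $0\le\Phi\le sQ\ln(1+3X)$.

**Ideal parcels.** Let $\lambda_{uv}$ be the fraction of the parcels of $u$ that end at $v$. This matrix is doubly stochastic, with $\lambda_{vv}\ge1/2$. If every parcel had exactly the average composition of its home pile, the new counts would be

$$\bar c_v=\sum_u\lambda_{uv}c_u=(2\lambda_{vv}-1)c_v+\sum_{u\ne v}2\lambda_{uv}\frac{c_u+c_v}{2}.$$

For $p,q>0$, Pinsker's inequality gives

$$p\ln p+q\ln q-(p+q)\ln\frac{p+q}2\ge\frac{(p-q)^2}{2(p+q)}\ge\frac{(\sqrt p-\sqrt q)^2}{2}.$$

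Applying this to $c_u(o)+c_0$ and $c_v(o)+c_0$ yields

$$F(c_u)+F(c_v)-2F\!\left(\frac{c_u+c_v}2\right)\ge\frac Q2\|\phi_u-\phi_v\|^2.$$

Every parcel stored by a sink is red, and so came from a source of the same lane. Convexity and (R2) now give

$$\sum_vF(\bar c_v)\le\Phi-\frac Q2\sum_{u,v}\lambda_{uv}\|\phi_u-\phi_v\|^2\le\Phi-\frac{b\beta^2R^-}{2}. \tag{5}$$

**Actual parcels.** The adversary sees the contents of the parcels and could try to sort them. We bound its advantage uniformly over all routings.

Let $c'_v$ be the actual new counts, and put $\psi_v(o)=\ln(1+c'_v(o)/c_0)$. Write $\mathbf 1_\pi$ for the count vector of a parcel $\pi$, and $u(\pi)$ and $v(\pi)$ for its home and destination. The vectors $\mathbf 1_\pi-c_u/P$ sum to zero over the parcels of each home $u$. By convexity,

$$\sum_v\big(F(c'_v)-F(\bar c_v)\big)\le\sum_v\langle\psi_v,c'_v-\bar c_v\rangle=\sum_{\pi\text{ displaced}}\big\langle\psi_{v(\pi)}-\psi_{u(\pi)},\ \mathbf 1_\pi-c_{u(\pi)}/P\big\rangle. \tag{6}$$

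Round all entries of $\psi$ down to multiples of $\delta$. This changes the last sum by at most $2\delta bM$. An entry remains nonzero only if $c'_v(o)\ge\delta c_0$. So at most $3sX/\delta$ entries remain, and this is at most $M$ by (4). Thus, for a given $M$, there are $n^{O(M)}$ choices of the displaced parcel positions, their destinations and the rounded array.

Fix one such choice. Over the random shuffles, the sum in (6) has mean zero. Expose the $bM$ relevant positions one at a time. Transposing two items changes the sum by $O(\log n)$, so the martingale differences are $O(\log n)$. By Azuma's inequality, the sum exceeds $\delta bM$ with probability at most $\exp(-\Omega(\delta^2bM/\log^2n))$.

Our choice of $b$ allows a union bound over all choices and all $M$. So whp, whatever the adversary does, (6) is at most $3\delta bM\le b\beta^2R^-/4$.

Combining this with (4) and (5), the phase lowers $\Phi$ by at least

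$$b\beta^2R^-/4\ge\eta\beta^2sQ/256.$$

The procedure therefore stops after polylogarithmically many phases. At that point the stuck fraction is at most $3\eta$. ∎

## D One Epoch (Proof of Lemma 2)

We need the following union bound. A *bundle* consists of $g$ independent draws. A *test* of size $j\ge1$ is a set of possible draws.

**Lemma 5.** *Suppose there are $n^{O(1)}$ independent bundles and $n^{O(j)}$ tests of size $j$. Whp the following holds for every test of size $j$. Among the bundles whose individual draws fall in the test with probability at most $1/2$, at most $j$ lie entirely in it.*

**Proof.** For a given $j$, the failure probability is at most $n^{O(j)}2^{-g(j+1)}$. Sum over $j$. ∎

### D.1 Invariants

Let $N$ be the number of objects. All objects lie on uninformed workers and consist of symbols created in this epoch. We maintain three invariants.

- **(I1)** Each worker has at most $w$ objects. Moreover $1\le x\le L$, $\ xw\le SL^2$, and $Nx\ge S^2L^3/Z$.
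- **(I2)** Any $y\le xw$ objects contain at least $y/Z$ distinct symbols.
- **(I3)** Each symbol lies in at most $ZN/L^2$ objects.

They hold after seeding, by Lemma 4.

We show below that halving $w$ multiplies $Z$ by $1+O(\eta)$, and that refilling or bundling multiplies it by a polylogarithmic factor. The product $xw$ never grows, so there are $O(\log n)$ halvings. Refilling and bundling divide $x$ by at least $S$, so they occur $O(1/\varepsilon)$ times. Hence $Z$ stays polylogarithmic.

Since $N\le nw\le L^2w$, invariant (I1) gives

$$w\ge S^2/Z>S,\qquad N/w\ge SL/Z. \tag{7}$$

In particular, the updated value $xw/Q=\min(x,w)/S$ is at least $1$.

In step (b), at least $\eta N$ objects lie on large workers, so $s\ge\eta N/w$. By (7), both $s$ and $Q$ are at least $Sx/Z$, and Theorem 1 applies. It takes $\tilde O(S\max(xw,x^2)+n)=\tilde O(S^2n)$ rounds.

Each bundling multiplies the size of an object by at most $g(g+1)$. The claimed time and message bounds follow.

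### D.2 The invariants are preserved

**Halving in step (a).** At most $3\eta N$ objects are lost, and the remaining workers have at most $w/4$ objects each.

**Dilution.** At most a $3\eta$ fraction of the pieces are stuck. The two failed polls bound two further classes by $3\eta$ each. So at least a $1-9\eta$ fraction lie on uninformed workers that are not crowded.

Each such worker receives at most $w/8$ objects in expectation. We use the inequality of [15]: for even $k\ge4$, a sum of $k$-wise independent variables in $[0,1]$ with mean $\mu$ deviates by $a$ with probability at most $8((k\mu+k^2)/a^2)^{k/2}$.

Since $w>S$, whp each worker receives at most $w/4$ objects. For the same reason, whp at most $10\eta N$ objects are lost. Adding the objects that stayed in place, each load is at most $w/2$. No object is duplicated, so (I2) and (I3) persist.

**Refill.** Informed workers began with piles consisting entirely of fresh symbols, and they now hold at least $\eta sQ$ pieces. Pile sizes are conserved. Hence uninformed workers hold at least $\eta sQ\ge\eta^2NQ/w$ fresh symbols, at most $Q$ each. These symbols are all distinct, so the invariants hold with the new $w$ and $x$.

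**Bundle.** At least $\eta sQ$ light pieces lie on at most $8s$ crowded uninformed workers. So at least $\eta s/2$ workers make new objects. The new count is at least $\eta^2NQ/(2w)$, which gives (I1).

By Chernoff bounds, whp each old object appears in $O(gQ/w)$ pieces, and each piece appears in $O(g/\eta)$ new objects. This gives (I3).

For (I2), let $B$ be any nonempty set of at most $xw/8$ old objects. We bound the number of new objects built entirely from members of $B$.

Let $O_B$ be the set of origins that had more than half of their objects in $B$. Every origin had more than $w/4$ objects, so $|O_B|\le\min(x,|B|)$. Let $\Pi_B$ be the set of pieces of other origins whose companions all lie in $B$. Lemma 5, applied to the companions, gives $|\Pi_B|\le|B|$ for all $B$ simultaneously.

A new object built from $B$ uses only pieces that lie in $\Pi_B$ or have their origin in $O_B$. Consider the worker that made it.

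- At most $64|\Pi_B|/(\eta Q)$ makers have a quarter or more of their light pieces in $\Pi_B$. Together they make at most $64|B|/\eta$ objects.
- At any other maker, a draw lies in $\Pi_B$ or has origin in $O_B$ with probability at most
$$\frac14+\frac{x\,Q/X}{\eta Q/16}=\frac12.$$
Apply Lemma 5 to the new objects. The tests are given by a set of at most $x$ origins together with a set of pieces. It shows that these makers contribute at most $|O_B|+|\Pi_B|\le2|B|$ objects.

So at most $66|B|/\eta$ new objects are built from $B$. Consequently, any $y\le xw$ new objects contain at least $\eta y/66$ old objects. The old invariant (I2) now gives the new one, since $xw$ is unchanged.

### D.3 The end of the epoch

At the end $x\le S$, so $N\ge SL^3/Z$. Fix any set $U$.

Suppose at least half of the objects lie in $U$. A worker with $y$ objects has $y\le w\le xw\le SL^2$. By (I2), it satisfies $\min(y_v,L^2)\ge y/(SZ)$. Summing over $U$ gives (A).

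Otherwise, at least half of the objects lie outside $U$, and (I3) gives (B). ∎

## E Spreading and Gossip

### E.1 Proof of Theorem 2

Run $\tilde O(1+t/L)$ epochs, followed by $\tilde O(StL)$ rounds of random forwarding. This fits the stated budget. Let $U$ be the final informed set, and suppose $|U|<t$.

If some epoch starts with fewer than $SL$ uninformed workers, then $SLr$ rounds of forwarding inform everybody, because each round delivers a fresh symbol. So we may assume that Lemma 2 applies to every epoch. It holds for all sets simultaneously, and in particular for $U$.

Over all epochs, one worker contributes less than $r+L^2=\tilde O(L^2)$ to the sums in (A), since it is informed once it has $r$ symbols. Thus (A) holds in at most $\tilde O(t/L)$ epochs. With enough epochs, (B) supplies at least $A=tL$ distinct symbols held outside $U$. Their holders remain uninformed throughout the forwarding stage.

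We have $A\ge8r$ for large $n$, so Lemma 1 applies in every forwarding round. With conditional probability at least $1/2$, a round either informs a worker or adds at least $A/(2r)$ symbols to workers that remain uninformed.

There are fewer than $t$ rounds of the first kind. There are at most $2nr^2/A=\tilde O(tL)$ rounds of the second kind. Whp, a forwarding stage of the chosen length contains more such rounds than that. So whp $|U|\ge t$. ∎

### E.2 Collecting from few holders

**Lemma 6.** *Suppose at most $M=\tilde O(\sqrt n)$ workers hold at most $W=\tilde O(n)$ words in total, where $M$ and $W$ are known. Whp all workers can learn these words in $\tilde O(S^2n^{3/2})$ rounds.*

**Proof.** Each holder cuts its words into blocks of at most $r=\lceil W/M\rceil$ words. There are at most $2M$ blocks, and $2M$ floods list their names.

For a large constant $C$, put $t=\min(n,\lceil Cn\log n/M\rceil)$. Apply Theorem 2 to each block in turn. This takes $\tilde O(S^2(n^{3/2}+Mn))$ rounds. If $t=n$, we are done.

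Otherwise $M>C\log n$, and each worker now volunteers with probability $M/(4n)$. Whp there are at most $M/2$ volunteers, and every block is known to one of them. One flood per block assigns it to the volunteer with least identifier who knows it.

The same words are now divided among at most $M/2$ holders. Repeat $O(\log n)$ times. ∎

### E.3 Proof of Theorem 3

Attach its owner's identifier to each input.

**Initial copies.** Run $O(n\log n)$ slots of $L$ rounds each. At the start of a slot, each owner launches its input with probability $1/n$. During the slot, workers relay the smallest launched input they have heard.

Whp every input is launched alone in some slot. It then gains a new holder in every round of that slot, until everybody has it. So each input has at least $L$ holders. Fix these sets of holders for the rest of the algorithm.

**Publishing in order of popularity.** For $p=n,\ n/2,\ n/4,\dots$, we maintain that each unpublished input has fewer than $2p$ holders. This is true at the start.

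Each worker volunteers with probability $C\log n/p$. Whp the following hold.

- There are $O(n\log n/p)$ volunteers.
- Every input with at least $p$ holders is held by a volunteer.
- Each unpublished input is held by $O(\log n)$ volunteers.

The volunteers therefore hold $O(n\log n)$ unpublished words, counted with repetition. Lemma 6 publishes them all. Every remaining input has fewer than $p$ holders, which is the invariant for the next value of $p$.

We stop after the first value $p\le L$, at which point no input remains. Throughout, $p>L/2$, so Lemma 6 is used with $M=\tilde O(\sqrt n)$. The total time is $\tilde O(S^2n^{3/2})=O(n^{3/2+\varepsilon})$. ∎

## F Decentralized SGD (Proof of Corollary 1)

Use the always-correct version of gossip, so that all workers hold the same iterate. Each step takes $O(\tau)$ rounds in expectation.

Stochastic rounding is unbiased. With the chosen grid it adds variance at most $\sigma^2/\tau$ to each worker's vector. The mean of the $n$ vectors is therefore an unbiased gradient of $f$, with variance at most $V=2\sigma^2/(n\tau)$.

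For a step size $\alpha\le1/\ell$, smoothness gives

$$\mathbb Ef(z_{j+1})\le\mathbb Ef(z_j)-\frac\alpha2\,\mathbb E\|\nabla f(z_j)\|^2+\frac{\ell\alpha^2V}{2}.$$

Summing over $j$, the average squared gradient is at most $2\Delta/(\alpha T)+\ell\alpha V$. Taking $\alpha=\min\{1/\ell,\sqrt{2\Delta/(\ell VT)}\}$ bounds this by

$$\frac{2\ell\Delta}{T}+2\sqrt{\frac{2\ell\Delta V}{T}}=\frac{2\ell\Delta\tau}{K}+4\sigma\sqrt{\frac{\ell\Delta}{nK}}.$$

Each rounded coordinate takes one of $O(1+G_\infty\sqrt{d\tau}/\sigma)$ values, which gives the message length. ∎
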